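# Near-Tight Limits on Robust In-situ Learning of Fully Connected Ising Hamiltonians with Few Driven Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-situ Hamiltonian learning estimates the couplings of a device while its interactions stay on. Liu, Wu and Niu learn a fully connected $n$-qubit Ising Hamiltonian to error $\epsilon$ in total evolution time $O(n^{3/2}/\epsilon)$ by driving one qubit at a time. We determine, up to logarithmic factors, how far this can be improved when every qubit has an arbitrarily small constant readout error. We consider adaptive, ancilla-free protocols with product inputs, arbitrary unitary control of a fixed number of qubits per shot, and a final separable measurement. The number of shots is polynomial in $n/\epsilon$, and $e^{-n/\log^5n}\le\epsilon\le1/\log n$. If preparation is perfect and the undriven qubits start in Pauli eigenstates, the optimal time is $\tilde\Theta(\min\{n^{3/2}/\epsilon,\sqrt n/\epsilon^2\})$. In this setting the exponent $3/2$ cannot be improved for $\epsilon\le1/n$. If every qubit also has a constant depolarizing preparation error, Heisenberg scaling is impossible with one driven qubit, and the optimal time is $\tilde\Theta(\sqrt n/\epsilon^2)$. With any fixed larger number of driven qubits it is $\tilde\Theta(\min\{n^2/\epsilon,\sqrt n/\epsilon^2\})$. The lower bounds rest on a dephasing lemma for random couplings that holds simultaneously for all noisy separable measurements.

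## I. INTRODUCTION

Calibrating a quantum simulator requires the strengths of its interactions, preferably measured while all of them act. Liu, Wu and Niu [1] study this in-situ task for $H=\sum_{i<j}c_{ij}Z_iZ_j$. Their protocol drives one qubit per experiment and uses quantum signal processing [2] to find its frequency for many configurations of the other qubits. Its total evolution time is $O(n^{3/2}/\epsilon)$, compared with $O(n^2/\epsilon)$ for isolating one pair at a time. They show that their estimators saturate the Cramér–Rao bound of their own circuits, and they analyze several sources of noise. This leaves two questions. Can other circuits with similar resources be faster? Does the scaling survive independent errors on every qubit?

| | Noise on each qubit | Driven qubits | Inputs of undriven qubits | Total evolution time |
|---|---|---|---|---|
| Ref. [1] | none | 1 | equivalent to $Z$ eigenstates | $O(n^{3/2}/\epsilon)$ |
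| Theorem II.3 | readout | any fixed number | Pauli eigenstates | $\tilde\Theta(\min\{n^{3/2}/\epsilon,\sqrt n/\epsilon^2\})$ |
| Theorem II.4 | preparation and readout | at most 1 | any product state | $\tilde\Theta(\sqrt n/\epsilon^2)$ |
| Theorem II.4 | preparation and readout | any fixed number $\ge2$ | any product state | $\tilde\Theta(\min\{n^2/\epsilon,\sqrt n/\epsilon^2\})$ |

*TABLE I. The last three rows give optimal times in the model of Sec. II A, for polynomially many shots and $e^{-n/\log^5n}\le\epsilon\le1/\log n$.*

Previous works do not answer these questions. Decoupling pulses on many qubits give Heisenberg scaling that tolerates state preparation and measurement (SPAM) errors [3], but the accompanying lower bound does not grow with $n$. Lower bounds of order $1/\epsilon^2$ are known for learning other Hamiltonian families without control [4–6]. No such bound holds for the noiseless Ising family, where Ramsey experiments already achieve $1/\epsilon$. The counting bound of Ref. [7] gives $\Omega(n)$ calls to the evolution for this family. Ref. [5] gives a control-free algorithm with time $\tilde O(\|H\|/\epsilon^2)$ and analyzes it under local depolarizing SPAM noise. Quadratic phase states are hard to learn under local depolarizing noise [8], but there the learner chooses neither the input nor the evolution time.

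In this work, we prove the lower bounds in Table I and match them with elementary protocols. For undriven qubits measured in the $Z$ basis, the effect of noise is easy to see. A qubit that is both misprepared and misread shifts the frequency of the driven qubit by an unknown amount. The difficulty is to exclude all other measurements, including those designed with an accurate estimate of the couplings. The quantum Fisher information before readout cannot do this: for a noisy $|+\rangle^{\otimes n}$ input it is $\Theta(t^2)$ for every coupling. We show instead that, for most couplings, no noisy separable measurement can use this coherence.

Several ideas come from earlier work. Union bounds over product measurements were used to show that random states are useless for measurement-based computation [9], and Ref. [10] bounds the geometric entanglement of random graph states. Splitting a noisy output distribution by weight is standard for commuting circuits [11]. Our treatment of adaptivity uses the perceptron mistake bound, in the manner of Aaronson's argument for quantum advice [12].

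Section II gives the model, the results, the protocols and the lower-bound argument. Section III relates the model to the protocols and noise of Ref. [1], and Sec. IV lists open questions. The Supplementary Material proves the two main lemmas.

## II. RESULTS

### A. Problem definition

Let $M=\binom n2$ and $H_c=\sum_{i<j}c_{ij}Z_iZ_j$ with $c\in[-1,1]^M$. We write $\|c\|$ for the Euclidean norm in $\mathbb R^M$, and also regard $c$ as a symmetric matrix with zero diagonal. The one-qubit depolarizing channel is $\mathcal N_p(A)=(1-p)A+p\operatorname{tr}(A)I/2$.

Fix an integer $m\ge1$, a readout error $p\in(0,1)$ and a preparation error $q\in[0,1)$, all known to the learner. Implicit constants may depend on $m,p,q$. Logarithms are natural unless marked, and $\tilde O,\tilde\Theta$ hide powers of $\log(n/\epsilon)$.

**Definition II.1 (Shot).** A shot has three steps.

1. The learner chooses a pure state for each qubit. The device prepares $\bigotimes_j\rho_j$, where $\rho_j$ is the chosen state after $\mathcal N_q$.
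2. The learner chooses a duration $t$ and a set $D$ of $m$ *driven* qubits. The system evolves under $H_c$ together with arbitrary time-dependent unitary control on $D$, including instantaneous gates. The other qubits are *spectators*.
3. Each qubit passes through $\mathcal N_p$. The learner then applies a finite POVM with product elements $\bigotimes_jF_{y,j}$, where $F_{y,j}\succeq0$.

Step 3 includes single-qubit measurements with feed-forward.

**Definition II.2 (Learning problem).** An $(N,T,\epsilon)$-learner chooses its shots adaptively, possibly at random. In every run it uses at most $N$ shots, of total duration at most $T$. For every $c$, with probability at least $2/3$, it outputs $\hat c$ with $\|\hat c-c\|\le\epsilon\sqrt M$.

Thus $\epsilon$ is the root-mean-square error per coupling. Our lower bounds therefore also apply when every coupling is required to error $\epsilon$.

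### B. Main Results

Put $L=\log\big(nN(1+T)/\epsilon\big)$. Both theorems assume that $n$ is sufficiently large in terms of $m,p,q$, and that
$$\epsilon\le1/\log n,\qquad L\le n/\log^4n.\tag{1}$$

**Theorem II.3 (Readout noise).** *Let $q=0$ and assume (1). Every $(N,T,\epsilon)$-learner that prepares its spectators in Pauli eigenstates has*
$$T=\Omega\!\left(L^{-7}\min\left\{\frac{n^{3/2}}\epsilon,\frac{\sqrt n}{\epsilon^2}\right\}\right).$$

**Theorem II.4 (Preparation and readout noise).** *Let $q>0$ and assume (1). If $m=1$, every $(N,T,\epsilon)$-learner has*
$$T=\Omega\!\left(L^{-7}\frac{\sqrt n}{\epsilon^2}\right)\qquad\text{and}\qquad N=\Omega\!\left(L^{-7}\frac n{\epsilon^2}\right).$$
*For fixed $m\ge2$, every such learner has $T=\Omega\big(L^{-7}\min\{n^2/\epsilon,\sqrt n/\epsilon^2\}\big)$.*

**Proposition II.5 (Matching protocols).** *For large $n$ and $\epsilon\le1$, Pauli inputs and Pauli measurements suffice to learn in total time*

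- *$\tilde O(n^{3/2}/\epsilon)$ with no drive, if $q=0$;*
- *$\tilde O(\sqrt n/\epsilon^2)$ with no drive, for every fixed $q<1$;*
- *$\tilde O(n^2/\epsilon)$ with two driven qubits, for every fixed $q<1$.*

*The second protocol uses $\tilde O(n/\epsilon^2)$ shots, and the others use $\tilde O(n^2)$.*

If $N$ and $T$ are polynomial in $n/\epsilon$, then $L=O(\log(n/\epsilon))$. These three statements therefore give Table I. In particular, under both kinds of noise and for $\epsilon\le n^{-3/2}$ in the stated range, no fixed number of driven qubits improves on pairwise calibration by more than logarithmic factors.

### C. Methods

We first prove Proposition II.5, using standard Ramsey and spin-echo techniques.

We use robust phase estimation [13] in the following form. Suppose $|\omega|\le2n$, and shots of duration $t$ give signs whose means are known nonzero constants times $\cos\omega t$ and $\sin\omega t$. Estimate $\omega t$ modulo $2\pi$ to within $1/2$ at the times $t=2^k/(2n)$, for $0\le k\le\lceil\log_2(2n/\delta)\rceil$. Each estimate fixes the branch of the next. By Hoeffding's inequality, this finds $\omega$ within $\delta$ in time $\tilde O(1/\delta)$, with failure probability at most $n^{-3}$.

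**Algorithm 1 (Hadamard patterns, $q=0$).** Take $n$ columns of a Hadamard matrix of order $n'\in[n,2n)$. For each qubit $i$ and each row $z$, prepare qubit $i$ in $|+\rangle$ and every other qubit $j$ with $Z_j=z_j$. Qubit $i$ then precesses at frequency $2\sum_jc_{ij}z_j$. Estimate each sum within $\delta=\epsilon\sqrt{(n-1)/2}$.

The columns are orthogonal, so least squares recovers each row of $c$ with Euclidean error at most $\delta$. The total squared error is at most $n\delta^2=\epsilon^2M$, and the time is $\tilde O(n^2/\delta)$.

**Algorithm 2 (Short evolutions).** Set $t=1/(4\sqrt n)$. Independently prepare each qubit in $|+\rangle,|0\rangle,|1\rangle$ with probabilities $\frac12,\frac14,\frac14$, and measure $X$ or $Y$ on it at random. Conditional on choosing $|+\rangle$ for qubit $j$ and $|0\rangle$ for qubit $k$, the measured means satisfy
$$\langle X_j\rangle+i\langle Y_j\rangle=(1-p)(1-q)\big[\cos2tc_{jk}+i(1-q)\sin2tc_{jk}\big]\prod_{l\ne j,k}\cos2tc_{jl}.\tag{2}$$
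The product of all the cosines is at least $1-2nt^2=7/8$, and the ratio of the two means is $(1-q)\tan2tc_{jk}$. It therefore suffices to estimate all these means within a small constant times $\epsilon t$. This takes $O(\log n/(\epsilon t)^2)$ shots and time $O(\sqrt n\log n/\epsilon^2)$.

**Algorithm 3 (Pair echo).** For each pair $j,k$, prepare qubit $j$ in $|+\rangle$ and the rest in $|0\rangle$. Apply $X_jX_k$ at times $t/2$ and $t$. This cancels all couplings between the pair and the other qubits, so (2) holds without the product over $l$. Phase estimation finds $c_{jk}$ in time $\tilde O(1/\epsilon)$. ∎

### D. Optimality discussion

We now prove the two theorems. Set
$$r=\lceil\log n\rceil,\qquad\sigma^2=\frac1{10r},\qquad\eta=e^{-10L},\qquad b=C_0r^3L,\qquad\Lambda=10^3\sqrt L,$$
where $C_0$ is a large constant. Then $r\le2L$, and (1) gives $b\le n-m$.

We may assume that all durations lie in $\eta\mathbb Z\cap[0,T]$. Indeed, round each duration down and apply the remaining control as an instantaneous gate. This changes the law of the transcript by at most $Nn^2\eta=o(1)$ in total variation.

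The *active set* $S$ of a shot consists of all spectators if $q>0$, and of the spectators prepared in $X$ or $Y$ eigenstates if $q=0$. Call the shot *large* if
$$|S|\min\{\sigma^2t^2,1\}\ge b,$$
and *small* otherwise. Let $P_c$ be its outcome law. For $E\subseteq S$, let $P_c^E$ be the outcome law when each input $\rho_j$ with $j\in S\setminus E$ is replaced by its diagonal in the $Z$ basis.

**Lemma II.6 (Dephasing).** *There are a constant $C_1$ and a set $\mathcal G\subseteq[-1,1]^M$, of probability at least $3/4$ under independent $N(0,\sigma^2)$ couplings, with the following property. For every $c\in\mathcal G$ and every large shot, there is a set $E_c\subseteq S$ with $|E_c|\le C_1r^2L$ such that*
$$\|P_c-P_c^E\|_1\le\eta\qquad\text{whenever }E_c\subseteq E\subseteq S\text{ and }|E|\le2C_1r^2L.$$
*If $q>0$, then $E_c=\emptyset$.*

The shot in this lemma may be chosen with full knowledge of $c$.

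For $c\in\mathcal G$, put $\bar P_c=P_c^{E_c}$ for large shots and $\bar P_c=P_c$ for small shots. Let $\mu_j=\operatorname{tr}(\rho_jZ)$ for spectators and $\mu_j=0$ on $D$. Say that $c,c'$ are *close for the shot* if
$$\max_{i<j}|c_{ij}-c'_{ij}|\le200\epsilon,\qquad\|(c-c')\mu\|_\infty\le2\Lambda\epsilon\sqrt n.\tag{3}$$

**Lemma II.7 (Information in one shot).** *The set $\mathcal G$ can be chosen so that the following also holds. For every shot and every $c'\in\mathcal G$, there is a law $R_{c'}$ such that every $c\in\mathcal G$ close to $c'$ satisfies*
$$\mathrm{KL}(\bar P_c\|R_{c'})=O\big(L^7f(t)+\sqrt\eta\big),$$
*where*
$$f(t)=\begin{cases}\epsilon^2n^{3/2}t+\epsilon\sqrt n\,t,&q=0,\\ \epsilon^2n\min\{1,\sqrt n\,t\}+\mathbf 1_{m\ge2}\,\epsilon t,&q>0.\end{cases}$$

*Proof of Theorems II.3 and II.4.*

**A packing inside $\mathcal G$.** A ball of radius $a\sqrt M$ in $\mathbb R^M$ has volume at most $(a\sqrt{2\pi e})^M$. By Markov's inequality, $\mathcal G\cap\{\|c\|\le2\sigma\sqrt M\}$ has Gaussian probability at least $1/2$. Its volume is therefore at least $\frac12(\sigma\sqrt{2\pi})^M$.

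Tile $\mathbb R^M$ by cubes of side $200\epsilon\le\sigma$. The cubes that meet this set lie in the ball of radius $3\sigma\sqrt M$. Hence $\mathcal G$ fills a fraction at least $\frac12(3\sqrt e)^{-M}$ of some cube, which is a volume of at least $\frac12(40\epsilon)^M$.

Let $\mathcal C$ be a maximal subset of this part of $\mathcal G$ with pairwise distances greater than $2\epsilon\sqrt M$. Balls of that radius have volume at most $(9\epsilon)^M$, so $|\mathcal C|\ge e^M$.

Draw $c$ uniformly from $\mathcal C$, and replace every $P_c$ by $\bar P_c$. By Lemma II.6, this changes the law of the transcript $Y=(Y_1,Y_2,\dots)$ by at most $N\eta=o(1)$. After fixing its internal randomness suitably, the learner identifies $c$ with probability at least $0.6$. Fano's inequality gives
$$I(c;Y)\ge0.6M-\log2.\tag{4}$$

**Handling adaptivity.** An adaptive learner can align $\mu$ with the unknown couplings, so (3) need not hold for a fixed $c'$. We enforce it with a short list of corrections.

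For each shot define $v_1,\dots,v_n\in\mathbb R^M$ by $\langle v_j,\Delta\rangle=(\Delta\mu)_j/\sqrt n$. Then $\|v_j\|\le1$. Maintain a point $c^*$, initially the center of the cube. Before each shot, as long as some $j$ has $|\langle v_j,c-c^*\rangle|>\Lambda\epsilon$, take the first such $j$ and add $\pm\Lambda\epsilon v_j$ to $c^*$, using the sign of this inner product. Record the shot number, $j$ and the sign.

Each correction lowers $\|c-c^*\|^2$ by at least $\Lambda^2\epsilon^2$. Its initial value is at most $10^4\epsilon^2M$, so there are at most $M/(100L)$ corrections. The number of possible lists is at most $(2nN+1)^{M/(100L)}\le e^{M/50}$.

Each list $\beta$ defines a law $\mathbf R_\beta$ on transcripts, as follows. At each shot, compute $c^*$ from $\beta$ and the earlier outcomes. Let $c'$ be the first member of $\mathcal C$ with $\max_j|\langle v_j,c'-c^*\rangle|\le\Lambda\epsilon$, or a fixed member if there is none. Draw the next outcome from $R_{c'}$. Let $\mathbf R$ be the uniform mixture of the laws $\mathbf R_\beta$.

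For the true list, $c$ itself passes this test, so the chosen $c'$ is close to $c$ for the shot. Moreover, $c'$ depends only on $c$ and the earlier outcomes. Bounding $\mathbf R$ below by the term of the true list gives
$$I(c;Y)\le\mathbb E\log\frac{\Pr(Y\mid c)}{\mathbf R(Y)}\le\frac M{50}+\mathbb E\sum_{\text{shots}}\mathrm{KL}(\bar P_c\|R_{c'}).$$

**Conclusion.** Combine this with (4), Lemma II.7 and $N\sqrt\eta=o(1)$ to get
$$\mathbb E\sum_{\text{shots}}f(t)=\Omega(n^2/L^7).$$
If $q=0$, the sum is at most $T(\epsilon^2n^{3/2}+\epsilon\sqrt n)$. If $q>0$, it is at most $T(\epsilon^2n^{3/2}+\mathbf 1_{m\ge2}\epsilon)$. If $q>0$ and $m=1$, it is also at most $N\epsilon^2n$. These three inequalities give all the stated bounds. ∎

## III. CONSEQUENCES FOR EXPERIMENT DEPLOYMENT

*Protocols covered.* Both multi-atom algorithms of Ref. [1] apply a transverse drive to one qubit and measure in the computational basis. The hybrid algorithm prepares the spectators in a superposition of basis strings. Dephasing the spectators commutes with the evolution and with depolarizing noise, so a random basis string gives the same statistics. Any $Z$ fields on spectators can be absorbed into the measurement. Both algorithms are therefore instances of Definition II.1 with $m=1$ and Pauli inputs.

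*Readout error.* Ref. [1] uses independent readout flips with probabilities $0.01$ and $0.08$. The resulting effects are $\operatorname{diag}(0.99,0.08)$ and $\operatorname{diag}(0.01,0.92)$, which are the images of a POVM under $\mathcal N_{0.02}$. The other errors considered there are global depolarization, over-rotation of the driven qubit and drift of its drive. Our learner can simulate all three, so Theorem II.3 applies to that noise model.

*Preparation error.* The robustness analysis of Ref. [1] does not include independent incoherent preparation errors on the spectators. Theorem II.4 shows that, under (1), its Heisenberg scaling cannot be extended to such errors by any change of estimator, single-qubit drive or separable measurement.

*Scope.* The bounds are asymptotic and worst-case. The hard instances are dense random couplings, so the bounds do not address small arrays or couplings promised to decay as $1/R^6$.

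## IV. CONCLUSION

With product inputs, noisy separable readout and a fixed number of driven qubits, the cost of learning a fully connected Ising Hamiltonian is given by Table I, under the assumptions listed there. Under readout noise alone, the $n^{3/2}/\epsilon$ scaling of Ref. [1] is optimal at high precision, up to logarithms, for Pauli spectator inputs. Under preparation noise as well, Heisenberg scaling requires a second driven qubit, and the gain over pairwise calibration disappears.

The bound on $m$ cannot simply be dropped. Giving each pair of a matching its own orthogonal pattern of spin flips [14] runs Algorithm 3 on all these pairs at once, for total time $\tilde O(n/\epsilon)$. The trade-off for growing $m$ remains open. We also do not know whether Theorem II.3 holds for arbitrary product inputs, because our proof needs each spectator to be either a $Z$ eigenstate or bounded away from one. Entangled inputs and mid-circuit measurements lie outside our model.

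---

# Supplementary Material

## S1. Structure of a shot

Let $x$ list the $Z$ values of the spectators, extended by zero on $D$. Put $Q_c(x)=\frac12x^Tcx$ and $h_c(x)=(cx)|_D\in[-n,n]^m$. Write $c_{Dj}=(c_{ij})_{i\in D}$. The unitary of the shot is
$$U_c=\sum_xe^{-itQ_c(x)}|x\rangle\langle x|\otimes W_c(h_c(x)).\tag{S1}$$
Here $W_c(h)$ is the propagator on $D$ generated by the control, the couplings inside $D$, and the field $\sum_{i\in D}h_iZ_i$. Duhamel's formula gives
$$\|W_c(h)-W_{c'}(h')\|\le t\Big(\|h-h'\|_1+\sum_{i<j\in D}|c_{ij}-c'_{ij}|\Big).\tag{S2}$$

**Fourier expansion of the drive.** Extend $W_c$ from $[-n,n]^m$ by reflection to a $4n$-periodic function. By (S2), its product Fejér mean of order $J$ approximates it uniformly within $O(Tn/\sqrt J)$. Choosing $J=e^{O(L)}$ gives
$$\tilde W(h)=\sum_{s\in\Gamma}e^{is\cdot h}W_s,\qquad\|\tilde W(h)-W_c(h)\|\le\eta/8\quad\text{on }[-n,n]^m.\tag{S3}$$
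We have $\|W_s\|\le1$, and $\|\tilde W(h)\|\le1$ for all $h$. The frequency set $\Gamma=\frac\pi{2n}\{-J,\dots,J\}^m$ has size $e^{O(L)}$ and is the same for all shots and all $c$.

**Local weights.** Let $P_0$ be the outcome law when $D$ is maximally mixed and all spectators are dephased. This input commutes with $U_c$, so $P_0$ does not depend on $c$.

Fix an outcome $y$ with a nonzero POVM element. Put $\tilde F_j=\mathcal N_p(F_{y,j})$ and $\tilde F_D=\bigotimes_{j\in D}\tilde F_j$. For $j\in S$ and $u,u'\in\{\pm1\}$, define
$$a_j(u,u')=\frac{\rho_j(u,u')\tilde F_j(u',u)}{\sum_v\rho_j(v,v)\tilde F_j(v,v)},\qquad\pi_j(u)=a_j(u,u).$$
Each $\pi_j$ is a probability vector. Put $\lambda=1-p$. Put $\nu=pq/4$ if $q>0$, and $\nu=p/4$ if $q=0$. Then
$$\pi_j(u)\ge\nu,\qquad|a_j(u,-u)|\le\lambda\sqrt{\pi_j(1)\pi_j(-1)}.\tag{S4}$$
For the first bound, $\tilde F_j\succeq\frac p2\operatorname{tr}(\tilde F_j)I$, and $\rho_j(u,u)$ is at least $q/2$ if $q>0$ and equals $1/2$ if $q=0$. For the second, $\rho_j$ and $F_{y,j}$ are positive, and $\mathcal N_p$ multiplies off-diagonal entries by $\lambda$ without decreasing the product of the diagonal entries.

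The first bound also gives
$$\Big|\sum_u\pi_j(u)e^{iu\varphi}\Big|=\sqrt{1-4\pi_j(1)\pi_j(-1)\sin^2\varphi}\le e^{-\nu\sin^2\varphi}.\tag{S5}$$

## S2. Proof of Lemma II.6

Let the couplings be independent $N(0,\sigma^2)$ variables. With probability $1-o(1)$ they all lie in $[-1,1]$. We define $\mathcal G$ by this condition and by properties (G1)–(G3) below, each of which holds with probability $1-o(1)$.

Throughout, $(D,S,t)$ ranges over the triples arising from large shots. Put
$$V=|S|,\qquad\tau=\sigma t,\qquad w=\lfloor\alpha V/r\rfloor.$$
We also use an even integer $K=\Theta(r^2)$. The constants are chosen in this order: $\alpha$ small, then $C_1$ and $K/r^2$ large, then $C_0$ large. Since the shot is large,
$$w\ge\tfrac12\alpha C_0r^2L\max\{1,\tau^{-2}\}.\tag{S6}$$
Vectors indexed by $S$ are extended by zero.

### 1. Coherences between distant strings

Let $\mathcal A$ be the set of complex $2\times2$ matrices $A$ such that, for some probability vector $\pi$,
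$$|A(u,u')|\le\lambda^{\mathbf 1_{u\ne u'}}\sqrt{\pi(u)\pi(u')}\quad\text{for all }u,u'.$$
For $A=(A_j)\in\mathcal A^S$ and $x,x'\in\{\pm1\}^S$, define
$$\Phi_A(x,x')=e^{-it(Q_c(x)-Q_c(x'))}\prod_{j\in S}A_j(x_j,x'_j).$$
Let $\Psi(A)$ be the sum of $\Phi_A(x,x')$ over pairs at Hamming distance greater than $w$.

**(G1)** *For every triple, $\sup_{A\in\mathcal A^S}|\Psi(A)|\le\lambda^{w/2}$.*

*Proof.* Fix $A$ and expand $\mathbb E|\Psi(A)|^K$, exchanging the names $x,x'$ in the conjugated factors. Collect the strings as the columns of $\mathsf X,\mathsf X'\in\{\pm1\}^{V\times K}$. Put $\mathsf G=\mathsf X\mathsf X^T$ and $\mathsf G'=\mathsf X'\mathsf X'^T$. The expected phase is $\exp(-\tau^2\|\mathsf G-\mathsf G'\|_F^2/4)$.

The coefficient of this phase has modulus at most $\lambda^{Kw}\sqrt{\pi(\mathsf X)\pi(\mathsf X')}$, where $\pi$ is a product probability measure. Bounding the geometric mean by the arithmetic mean gives
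$$\mathbb E|\Psi(A)|^K\le\lambda^{Kw}\max_{\mathsf X}\sum_{\mathsf X'}\exp\big(-\tau^2\|\mathsf G-\mathsf G'\|_F^2/4\big).\tag{S7}$$

We use the Powers–Størmer inequality [15]: for positive semidefinite matrices, $\|\sqrt{\mathsf G}-\sqrt{\mathsf G'}\|_F^2\le\|\mathsf G-\mathsf G'\|_1$, where $\|\cdot\|_1$ is the trace norm. Polar decomposition gives $\|\mathsf X^T\mathsf X'\|_1=\|\sqrt{\mathsf G}\sqrt{\mathsf G'}\|_1\ge\operatorname{tr}\sqrt{\mathsf G}\sqrt{\mathsf G'}$. Minimizing over orthogonal $K\times K$ matrices $\mathsf U$, we obtain
$$\min_{\mathsf U}\|\mathsf X'-\mathsf X\mathsf U\|_F^2=\operatorname{tr}\mathsf G+\operatorname{tr}\mathsf G'-2\|\mathsf X^T\mathsf X'\|_1\le\|\mathsf G-\mathsf G'\|_1\le\sqrt{2K}\,\|\mathsf G-\mathsf G'\|_F.$$
The last step uses that $\mathsf G-\mathsf G'$ has rank at most $2K$. Hence $\mathsf X'$ differs from some matrix $\operatorname{sgn}(\mathsf X\mathsf U)$ in $k\le\sqrt{2K}\|\mathsf G-\mathsf G'\|_F$ entries.

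Each column of $\operatorname{sgn}(\mathsf X\mathsf U)$ is a partition of $V$ fixed points of $\mathbb R^K$ by a halfspace through the origin. By Sauer's lemma there are at most $(V+1)^K$ such columns. Since $VK\le n^2$, the sum in (S7) is at most
$$(V+1)^{K^2}\sum_{k=0}^{n^2}n^{2k}e^{-\tau^2k^2/(8K)}\le\exp\big(O(K^2r)+8Kr^2/\tau^2\big).$$
By (S6), for large $C_0$ this gives $(\mathbb E|\Psi(A)|^K)^{1/K}\le\frac12\lambda^{3w/4}$. Therefore
$$\Pr\big[|\Psi(A)|>\tfrac12\lambda^{w/2}\big]\le\lambda^{Kw/4}.\tag{S8}$$

Take a net of $\mathcal A$ with entrywise $\ell_1$ mesh $\lambda/(4n)$ and size $n^{O(1)}$. The function $\Psi$ is multilinear, and $\lambda/2$ times any matrix unit lies in $\mathcal A$. Moving one factor to the net therefore changes $\Psi$ by at most $\sup|\Psi|/(2n)$. It follows that $\sup|\Psi|$ is at most twice the maximum over the product net.

For each $V$, there are $e^{O(rV)}$ choices of a triple and a point of the product net. If $K/r^2$ is large, (S8) bounds their total failure probability by $e^{-V}$. Summing over $V\ge b$ gives $o(1)$. ∎

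### 2. Coherences between nearby strings

We need a small-ball estimate. There is an absolute constant $a_0>0$ such that, for any collection of between $V/2$ and $V$ independent Gaussians $g_j$ with arbitrary means and variances at least $v$,
$$\Pr\Big[\sum_j\sin^2g_j<a_0V\min\{v,1\}\Big]\le e^{-3V}.\tag{S9}$$
Indeed, $g_j$ modulo $\pi$ has density $O(1/\min\{\sqrt v,1\})$. For small $a_0$, the event $\sin^2g_j<4a_0\min\{v,1\}$ thus has probability at most $e^{-16}$. The event in (S9) forces at least $V/4$ of these events, which has probability at most $2^Ve^{-4V}$.

Let $d\in\{0,\pm1\}^S$ have support size $|d|\in[1,w]$, and let $s,s'\in\Gamma$. Define
$$\varphi_j=2t(cd)_j-(s-s')\cdot c_{Dj},\qquad\Sigma(d,s,s')=\sum_{j\in S\setminus\operatorname{supp}d}\sin^2\varphi_j.$$
For $\ell=1,\dots,w$, let $B_\ell$ be the set of such $d$ with $\Sigma(d,s,s')<a_0V\min\{\tau^2\ell,1\}$ for some $s,s'$. These sets increase with $\ell$. An *$\ell$-chain* is a sequence in $B_\ell$ in which each vector has Euclidean distance at least $\sqrt\ell$ from the span of its predecessors.

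**(G2)** *For every triple and every $\ell$, there is no $\ell$-chain of length $r$. If $q>0$, then also $B_1=\emptyset$.*

*Proof.* Fix a triple, a value of $\ell$, vectors $d^1,\dots,d^r$ with the stated distances, and a pair $s,s'$ for each vector. Let $S'$ be $S$ with all their supports removed. Then $|S'|\ge V-rw\ge V/2$.

The rows $(c_{jk})_{k\in S\setminus S'}$, for $j\in S'$, are independent. Condition on all couplings to $D$, and on $(cd^1)_j,\dots,(cd^{i-1})_j$ for $j\in S'$. The phases $\varphi_j$ of $d^i$, for $j\in S'$, are then independent Gaussians of variance at least $4\tau^2\ell$. Apply (S9) successively to the sums over $S'$. All $r$ sums are below the threshold with probability at most $e^{-3rV}$.

For each $V$, the union bound ranges over:

- at most $n^V\le e^{rV}$ sets $S$;
- at most $e^{O(L)}\le e^V$ choices of $(D,t,\ell)$;
- at most $\big((3n)^w|\Gamma|^2\big)^r\le e^{rV}$ choices of vectors and frequencies.

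The total is at most $e^{-(r-1)V}$, and its sum over $V\ge b$ is $o(1)$.

If $q>0$, then $D$ determines $S$, so the first factor is absent. Every nonzero $d$ has norm at least one. The same argument with one vector and $\ell=1$ shows that some $B_1$ is nonempty with probability at most $e^{-V}$. ∎

Property (G2) implies
$$|B_\ell|\le(3\sqrt n)^r(3n)^{16\ell}.\tag{S10}$$
To see this, take a maximal $\ell$-chain. Every $d\in B_\ell$ lies within $\sqrt\ell$ of its span, which has dimension less than $r$. The ball of radius $\sqrt n$ in that span has a 1-net of size at most $(3\sqrt n)^r$, and $d$ lies within $2\sqrt\ell$ of a net point. Round this point coordinatewise to $\{0,\pm1\}$. Each coordinate in which $d$ differs from the rounding contributes at least $1/4$ to the squared distance, so there are at most $16\ell$ such coordinates.

The last property is used only in Sec. S3. Put $s_0=\sqrt{b/(\sigma^2(n-m))}$.

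**(G3)** *For every $D$ and every $s\in\Gamma-\Gamma$ with $\|s\|_2\ge s_0$, we have $\sum_{j\notin D}\sin^2(s\cdot c_{Dj})\ge a_0b$.*

This follows from (S9), with $V=n-m$ and $v=b/V\le1$, and a union bound over $e^{O(L)}$ choices.

### 3. Completing the proof

Fix $c\in\mathcal G$ and a large shot. Put $w_0=C_1rL$, and let $E_c$ be the union of the supports of all $d\in B_1$ with $|d|\le w_0$.

Choose such vectors greedily, each with a coordinate outside the supports of its predecessors. They form a 1-chain, so (G2) gives $|E_c|\le rw_0=C_1r^2L$. If $q>0$, then $E_c=\emptyset$. Let $E$ be as in the lemma. By (S6), $|E|\le w$.

Replace $W_c$ by $\tilde W$ in (S1). This changes each of $P_c$ and $P_c^E$ by at most $\eta/4$ in $\ell_1$. Call the resulting functions $\tilde P$ and $\tilde P^E$. Expanding in the spectator basis gives
$$\frac{\tilde P(y)}{P_0(y)}=\sum_{s,s'\in\Gamma}\gamma_{ss'}\sum_{x,x'\in\{\pm1\}^S}\Phi_A(x,x'),\tag{S11}$$
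where
$$A_j(u,u')=a_j(u,u')\exp\big(i(us-u's')\cdot c_{Dj}-it(u-u')\theta_j\big).$$
Here $\theta_j$ is the field on qubit $j$ from the spectators outside $S$, which are in $Z$ eigenstates. Up to a phase, $\gamma_{ss'}=2^m\operatorname{tr}(\tilde F_DW_s\rho_DW_{s'}^\dagger)/\operatorname{tr}\tilde F_D$, so $|\gamma_{ss'}|\le2^m$. By (S4), each $A_j$ lies in $\mathcal A$. The dependence of $A$ on $c$ is harmless, because (G1) is uniform in $A$.

The formula for $\tilde P^E$ keeps exactly the pairs $x,x'$ that agree outside $E$. We bound the remaining terms for fixed $s,s'$.

Write $d=(x-x')/2$. Then $Q_c(x)-Q_c(x')=2\sum_{j\in S\setminus\operatorname{supp}d}x_j(cd)_j$. For fixed $d$, the sum over the free signs therefore factorizes. For $1\le|d|\le w$, (S4) and (S5) give
$$\Big|\sum_{x-x'=2d}\Phi_A(x,x')\Big|\le2^{-|d|}e^{-\nu\Sigma(d,s,s')}.\tag{S12}$$
There are three kinds of remaining terms.

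1. **Terms with $|d|>w$.** All of these remain, since $|E|\le w$. By (G1), their sum has modulus at most $\lambda^{w/2}$.

2. **Terms with $d\in B_1$.** These have $|d|>w_0$, by the definition of $E_c$. By (S10) and (S12), they contribute at most $e^{O(r^2)}2^{-w_0}$.

3. **Terms with $1\le|d|\le w$ and $d\notin B_1$.** Let $\ell\le w$ be the largest index with $d\notin B_\ell$. Then either $d\in B_{\ell+1}$ or $\ell=w$. By (S10), or by the trivial count $(3n)^w$, at most $e^{C_2r(r+\ell)}$ vectors have index $\ell$, where $C_2$ is absolute. Their total contribution is at most
$$\sum_{\ell=1}^w\exp\big(C_2r(r+\ell)-\nu a_0V\min\{\tau^2\ell,1\}\big)\le ne^{-\nu a_0b/2}.$$
   For the inequality, take $\alpha\le\nu a_0/(4C_2)$ and use $r\ell\le\alpha V$, $V\ge b$ and $V\tau^2\ell\ge b\ell$. The positive term in each exponent is then at most half the magnitude of the negative term.

For large $C_1$ and $C_0$, each of the three bounds is at most $\eta\,2^{-m}|\Gamma|^{-2}/6$, a quantity of size $e^{-O(L)}$. Hence (S11) gives $|\tilde P(y)-\tilde P^E(y)|\le\eta P_0(y)/2$. Summing over $y$ and restoring $W_c$ proves $\|P_c-P_c^E\|_1\le\eta$. ∎

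## S3. Proof of Lemma II.7

Put $\Delta=c-c'$ and $\xi=L\epsilon^2nt^2$. Write $d_H^2(P,R)=\sum_y(\sqrt{P(y)}-\sqrt{R(y)})^2$.

**Lemma S1.** *Let $c,c'$ be close for a shot. Consider its input, possibly with some spectators dephased, and suppose that at most $k-m$ spectators have nondiagonal states. Let $P,P'$ be the outcome laws under $c,c'$. Then*
$$d_H^2(P,P')=O(k\min\{1,\xi\}).$$
*There is also a law $R$, depending only on this input, the shot and $c'$, such that*
$$\mathrm{KL}(P\|R)=O(Lk\min\{1,\xi\}+n\eta).$$

*Proof.* Write the input as an average of pure product states $\psi=\bigotimes_j\psi_j$, using $Z$ eigenstates for all diagonal spectators. Under the input, the spectator signs $x_j$ are independent with means $\mu_j$. By (3), for every $j$,
$$t^2\,\mathbb E(\Delta x)_j^2\le t^2\big[(\Delta\mu)_j^2+n(200\epsilon)^2\big]=O(\xi).\tag{S13}$$
Put $\phi=U_{c'}^\dagger U_c\psi$ and $\phi_0=e^{-itQ_\Delta}\psi$. Equations (S1), (S2) and (S13) give $\mathbb E\|\phi-\phi_0\|^2=O(\xi)$.

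Let $\Pi_j=I-|\psi_j\rangle\langle\psi_j|$. For $j\in D$ we have $\Pi_j\phi_0=0$. For a spectator $j$, the function $Q_\Delta(x)-x_j(\Delta x)_j$ does not involve $x_j$, so
$$\mathbb E\|\Pi_j\phi_0\|^2\le\mathbb E\big\|(e^{-itx_j(\Delta x)_j}-1)\psi\big\|^2=O(\xi).$$
For a diagonal spectator, $\Pi_j\phi=0$ exactly. Each $\|\Pi_j\phi\|$ is also at most one. Thus
$$\mathbb E\sum_j\|\Pi_j\phi\|^2=O(k\min\{1,\xi\}).\tag{S14}$$

For a pure component, the squared Hellinger distance after measurement is at most $2-2|\langle\psi|\phi\rangle|\le2\sum_j\|\Pi_j\phi\|^2$. Convexity and (S14) give the first claim.

For the second, put $\omega_\psi=\bigotimes_j\big((1-\eta)|\psi_j\rangle\langle\psi_j|+\eta\Pi_j\big)$. The quantum relative entropy of $\phi$ with respect to $\omega_\psi$ is
$$-\langle\phi|\log\omega_\psi|\phi\rangle\le2n\eta+10L\sum_j\|\Pi_j\phi\|^2.$$
Let $R$ be the outcome law under $c'$ with input $\mathbb E\,\omega_\psi$. Data processing, convexity and (S14) complete the proof. ∎

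We now treat four cases, using $b/\sigma^2=O(L^5)$ and $\min\{1,\xi\}\le\sqrt\xi$. Additive terms of order $n\eta$ or $L^3\eta$ are $O(\sqrt\eta)$.

**Small shots, $q=0$.** Apply Lemma S1 with $k=m+|S|\le\min\{n,\,O(L^5)(1+t^{-2})\}$. If $t\le1$, the geometric mean of the two bounds gives $k=O(L^{5/2}\sqrt n/t)$, so $Lk\xi=O(L^{9/2}\epsilon^2n^{3/2}t)$. If $t\ge1$, then $Lk\sqrt\xi=O(L^{13/2}\epsilon\sqrt n\,t)$.

**Small shots, $q>0$.** Here $|S|=n-m\ge b$, so smallness forces $nt^2=O(L^5)$. Lemma S1 with $k=n$ gives the bound
$$Ln\xi=L^2\epsilon^2n\cdot nt^2=O\big(L^7\epsilon^2n\min\{1,\sqrt n\,t\}\big).$$

**Large shots, $q=0$.** Put $E=E_c\cup E_{c'}$, which has size $O(L^3)$. By Lemma II.6, $\bar P_c$ and $\bar P_{c'}$ are within $2\eta$ in $\ell_1$ of $P_c^E$ and $P_{c'}^E$, respectively. Lemma S1 and the triangle inequality give
$$d_H^2(\bar P_c,\bar P_{c'})=O(L^3\sqrt\xi+\eta).$$
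Set $R_{c'}=(1-\eta)\bar P_{c'}+\eta P_0$. By convexity, the same bound holds for $d_H^2(\bar P_c,R_{c'})$.

The inequalities $\rho_j\preceq2\operatorname{diag}(\rho_j)$ and $\rho_D\preceq I$ imply $\bar P_c\le2^{m+|E_c|}P_0$. Hence $\log(\bar P_c/R_{c'})\le O(L^3)$ at every outcome. For all $u\ge0$,
$$u\log u-u+1\le C\,(1+\max\{0,\log u\})(\sqrt u-1)^2$$
with an absolute constant $C$. Apply this to $u=\bar P_c/R_{c'}$ and average under $R_{c'}$ to get
$$\mathrm{KL}(\bar P_c\|R_{c'})=O(L^6\sqrt\xi+L^3\eta)=O\big(L^{13/2}\epsilon\sqrt n\,t+\sqrt\eta\big).$$

**Large shots, $q>0$.** Now $E_c=E_{c'}=\emptyset$. Fix an outcome $y$, and let $x$ have the law $\bigotimes_j\pi_j$, which does not depend on $c$. Then
$$\frac{\bar P_c(y)}{P_0(y)}=\mathbb E\,g_c(h_c(x)),\qquad g_c(h)=\frac{2^m\operatorname{tr}\big(\tilde F_DW_c(h)\rho_DW_c(h)^\dagger\big)}{\operatorname{tr}\tilde F_D}\in[p^m,2^m].$$
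Take $R_{c'}=\bar P_{c'}$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(\bar P_c\|R_{c'})\le p^{-m}\max_y\big|\mathbb E\,g_c(h_c(x))-\mathbb E\,g_{c'}(h_{c'}(x))\big|^2.\tag{S15}$$

The function $g_c$ depends on $c$ only through the couplings inside $D$. If $m=1$, there are none, so $g_c=g_{c'}$. If $m\ge2$, (S2) gives $\sup|g_c-g_{c'}|^2=O(\min\{1,\epsilon^2t^2\})=O(\epsilon t)$.

It remains to compare the two fields under the single function $g_{c'}$. Replacing $W_{c'}$ by its approximation (S3) changes $g_{c'}$ by $O(\eta)$ on $[-n,n]^m$. The result $\tilde g$ is bounded by $2^m$ on all of $\mathbb R^m$. It is a sum of $|\Gamma|^2$ exponentials, with frequencies in $\Gamma-\Gamma$ and coefficients of modulus at most $2^m$.

Fix a Schwartz function $\kappa$ on $\mathbb R^m$ whose Fourier transform takes values in $[0,1]$ and equals one on the unit ball. Let $g^\flat$ be the convolution of $\tilde g$ with $s_0^m\kappa(s_0\,\cdot)$. Then $g^\flat$ is $O(s_0)$-Lipschitz, and $\tilde g-g^\flat$ contains only frequencies of norm greater than $s_0$.

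For each such frequency $s$, (S5) and (G3) give $|\mathbb Ee^{is\cdot h_c(x)}|\le e^{-\nu a_0b}$, and the same holds for $c'$. Replacing $\tilde g$ by $g^\flat$ therefore changes either expectation by at most $2^m|\Gamma|^2e^{-\nu a_0b}\le\eta$. By (3), $\|h_c(x)-h_{c'}(x)\|_2=O(\epsilon n)$ for every $x$. Hence
$$\big|\mathbb E\,g_{c'}(h_c(x))-\mathbb E\,g_{c'}(h_{c'}(x))\big|=O(s_0\epsilon n+\eta).$$

Since $s_0^2=O(L^5/n)$, the right side of (S15) is $O(L^5\epsilon^2n+\mathbf 1_{m\ge2}\,\epsilon t+\eta)$. A large shot has $\sqrt n\,t\ge1$, so this is the required bound. ∎
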